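\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\tE{\tilde E}
\def\cL{c_\Lambda}
\def\cN{\mathcal N}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large Doubly robust sensitivity analysis beyond square-root sparsity\\ via second-order calibrated estimation}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Consider two-sided inference about bounds on a mean potential outcome in the marginal sensitivity model, with high-dimensional working models for the propensity score, an outcome quantile and an outcome mean. Tan (2024) obtained a root-$n$ expansion, and hence doubly robust confidence intervals, when each of the three target coefficient vectors has fewer than about $n^{1/2}$ nonzero entries. For Lipschitz outcome densities and well-conditioned sub-Gaussian regressors, we obtain the same expansion with up to about $n^{2/3}$ nonzero quantile coefficients and $n^{3/4}$ nonzero mean coefficients. We also determine the critical exponent of quantile sparsity. With $n^a$ candidate quantile regressors, it is $2/3$ for $a\le 11/12$, decreases linearly to $5/8$ at $a=15/16$, stays at $5/8$ for $a<1$, and drops to $1/2$ for $a\ge1$. Our estimators achieve the expansion below this exponent, and no estimator achieves it above. The method estimates and removes the excess loss of the fitted quantile regression.

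\section{Introduction}

An observational study rarely measures every confounder, and its conclusions are more informative when accompanied by bounds that allow for those omitted. The marginal sensitivity model (Tan 2006) provides such bounds by limiting the effect of unmeasured confounding on the odds of treatment. The sharp bounds involve a conditional quantile of the outcome (Dorn \& Guo 2023). Their estimation therefore calls for a quantile regression, in addition to a propensity score and a mean regression (Dorn et al.~2025).

For high-dimensional covariates, Tan (2024) fitted these three models by regularized calibrated estimation. Let $s_\gamma$, $s_\beta$ and $s_\alpha$ be the sparsities of the target coefficients in the propensity score, quantile and mean models, and let $p^\dag$ be the largest model dimension. His main theorem has two consequences when
\begin{equation}
(s_\gamma+s_\beta+s_\alpha)\log p^\dag=o(n^{1/2}). \label{eq:tan}
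\end{equation}
\begin{itemize}
\item[(i)] The estimated bound equals an average of independent terms up to $o_p(n^{-1/2})$, whether or not the models are correct.
\item[(ii)] Wald intervals have asymptotically exact coverage for a relaxed population bound if the propensity score model or the mean model is correct. That bound is sharp if the quantile model is also correct.
\end{itemize}
The restriction on $s_\beta$ has a different origin from the other two. The excess loss of the fitted quantile regression enters the estimator as a bias. This bias is a square, rather than a product of two errors, and it persists when the propensity score is known.

In this work, we show that this bias can be removed well beyond (\ref{eq:tan}), and we find where removal becomes impossible. First, we construct estimators with properties (i) and (ii) when, up to logarithmic factors,
\[
s_\gamma\ll n^{1/2},\qquad s_\alpha\lesssim n^{3/4},\qquad s_\beta\ll n^{\sigma^*(a)} .
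\]
Here the quantile model has $m=n^a$ regressors and
\begin{equation}
\sigma^*(a)=\begin{cases}
2/3, & 0<a\le 11/12,\\
5/2-2a, & 11/12\le a\le 15/16,\\
5/8, & 15/16\le a<1,\\
1/2, & a\ge1 .
\end{cases}\label{eq:sigma}
\end{equation}
The other two models may have many more than $n$ regressors. The target and the asymptotic variance are those of Tan (2024), and no sparsity needs to be known. Second, we prove that all four pieces of (\ref{eq:sigma}) are optimal, even if the propensity score and the covariate distribution are known. Third, our regularity conditions are stronger than Tan's, and we show that some strengthening is necessary: under his conditions alone, the exponent $1/2$ cannot be improved.

\vspace{.05in}
\noindent{\bf Related works.}
Dorn et al.~(2025) and Ji et al.~(2023) use duality to obtain confidence limits that remain conservative under an inaccurate outcome fit. Our concern is to remove this conservative bias, so that coverage is exact on both sides. Inference in expected shortfall regression (He et al.~2022; Zhang et al.~2023) uses first-order orthogonality, which also leaves a squared quantile error in the remainder. Without unmeasured confounding there is no quantile model, and (\ref{eq:tan}) has been weakened by Bradic et al.~(2019) and Liu et al.~(2023), among others. The exponent $3/4$ for the mean model, and the use of the Lasso optimality conditions to reach it, are due to Bradic et al.~(2019) in that setting.

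Estimating a quadratic bias from independent samples goes back to Bickel \& Ritov (1988) and to the higher-order influence functions of Robins et al.~(2008). For squared loss, the analogous problem is estimation of explained variance (Verzelen \& Gassiat 2018; Kong \& Valiant 2018). The last piece of (\ref{eq:sigma}) parallels a lower bound of Verzelen \& Gassiat (2018). For the check loss, the Hessian involves an unknown conditional density, and only observations close to the fitted quantile carry information about it. This accounts for the other three pieces.

\section{Setup and population bounds}\label{sec:setup}

We observe $n$ independent copies of $O=(TY,T,X)$, where $T$ is a binary treatment, $X$ is a covariate vector, and $Y$ equals the potential outcome $Y^1$ when $T=1$. Fix $\Lambda>1$. The marginal sensitivity model confines the ratio of the densities of $Y^1$ given $(T=0,X)$ and given $(T=1,X)$ to $[\Lambda^{-1},\Lambda]$. We treat the upper bound on $\mu^1=E(Y^1)$. Lower bounds and bounds on $E(Y^0)$ follow on replacing $Y$ by $-Y$ or $T$ by $1-T$. The resulting expansions can be subtracted to handle average treatment effects.

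Put $\tau=\Lambda/(1+\Lambda)$, $\cL=\Lambda-\Lambda^{-1}$, $\rho(y,q)=\tau(y-q)_++(1-\tau)(q-y)_+$ and $\pi^*(X)=P(T=1|X)$. For a covariate function $q$, let
\[
\mu^{1+}(q)=E\left\{\frac{TY}{\pi^*(X)}+\cL T\frac{1-\pi^*(X)}{\pi^*(X)}\rho(Y,q(X))\right\}.
\]
This is an upper bound on $\mu^1$. It is the sharp bound when $q$ is the $\tau$-quantile of $Y$ given $(T=1,X)$ (Tan 2024, Propositions 1 and 3).

Let $f=f(X)\in\mathbb R^{1+p}$ and $h=h(X)\in\mathbb R^{1+m}$, $m\ge1$, be regressors whose first entries are 1. Let $p^\dag=1+\max(p,m)$, and define
\begin{gather*}
w(\gamma)=e^{-f^\T\gamma},\qquad \tilde Y(\beta)=Y+\cL\rho(Y,h^\T\beta),\qquad \psi(\beta)=1\{Y\le h^\T\beta\}-\tau,\\
\varphi(\gamma,\alpha,\beta)=TY+Tw(\gamma)\{\tilde Y(\beta)-f^\T\alpha\}+(1-T)f^\T\alpha .
\end{gather*}
The working models are $1/\{1+w(\gamma)\}$ for $\pi^*$, $h^\T\beta$ for the conditional $\tau$-quantile, and $f^\T\alpha$ for $E\{\tilde Y(\beta)|T=1,X\}$. The target values $\bar\gamma$, $\bar\beta$ and $\bar\alpha$, assumed to exist, minimize in turn
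\[
E\{Tw(\gamma)+(1-T)f^\T\gamma\},\qquad Q(\beta)=E\{T\bar w\rho(Y,h^\T\beta)\},\qquad E[T\bar w\{\tilde Y(\bar\beta)-f^\T\alpha\}^2],
\]
where $\bar w=w(\bar\gamma)$. The sparsities $s_\gamma,s_\beta,s_\alpha$ count the intercept and the nonzero slopes of these vectors. With $\bar e=\tilde Y(\bar\beta)-f^\T\bar\alpha$, stationarity gives
\begin{equation}
E[\{T\bar w-(1-T)\}f]=0,\qquad E(T\bar w\bar e f)=0. \label{eq:stat}
\end{equation}

Write $\bar\varphi=\varphi(\bar\gamma,\bar\alpha,\bar\beta)$ and $\bar\mu=E(\bar\varphi)$. By Proposition 3 of Tan (2024), $\bar\mu=\mu^{1+}(h^\T\bar\beta)$ if the propensity score model is correct or the mean model is correct at $\bar\beta$. With $\tE$ denoting a sample average, the expansion of interest for an estimator $\hat\mu$ is
\begin{equation}
\hat\mu=\tE(\bar\varphi)+o_p(n^{-1/2}). \label{eq:expan}
\end{equation}
Theorem S4 of Tan (2024) bounds the remainder of his estimator by a multiple of $(s_\gamma+s_\beta+s_\alpha)\log(p^\dag)/n$, which gives (\ref{eq:expan}) under (\ref{eq:tan}).\footnote{Numbering refers to the 2022 arXiv version. Condition (\ref{eq:tan}) is the one derived after Theorem S4. The main text of that version has $\sqrt{\log p^\dag}$ in place of $\log p^\dag$.}

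\section{Second-order calibrated estimation}\label{sec:method}

\subsection{The estimator}

The bias caused by a quantile fit $\hat\beta$ is $\cL\{Q(\hat\beta)-Q(\bar\beta)\}$. It is approximately $\cL g^\T H^{-1}g/2$, where $g$ and $H$ are the gradient and Hessian of the expected loss at $\hat\beta$. We estimate this quadratic form and subtract it. When the quantile model is misspecified, the estimated weights also perturb $g$ to first order. We offset that perturbation by changing the response in the mean regression.

Let $L=\log(np^\dag)$ and $\lambda=(L/n)^{1/2}$. Every Lasso penalty below is $A_0\lambda$ times the $L_1$ norm of the slopes, for a constant $A_0$. Taking $n$ divisible by 6 for convenience, split the sample into equal folds $I_1,\ldots,I_6$ with averages $\tE_1,\ldots,\tE_6$.
\begin{enumerate}
\item Let $\hat\gamma$ be the Lasso estimator for the loss $\tE_1\{Tw(\gamma)+(1-T)f^\T\gamma\}$. Put $\hat w=w(\hat\gamma)$.
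\item Let $\hat\beta$ be the Lasso estimator for the loss $\tE_2\{T\hat w\rho(Y,h^\T\beta)\}$. Put $\hat\psi=\psi(\hat\beta)$ and $\hat g_k=\tE_k(T\hat w\hat\psi h)$.
\item From $I_3$, compute two matrices $M$ and $\Theta$ as in Section \ref{sec:matrices}.
\item Form the response $Y^\sharp=\tilde Y(\hat\beta)-\cL\hat\psi\,h^\T M\hat g_4$.
\item Let $\hat\alpha$ be the Lasso estimator for the loss $\tE_5\{T\hat w(Y^\sharp-f^\T\alpha)^2\}/2$.
\item With $\hat\varphi=\varphi(\hat\gamma,\hat\alpha,\hat\beta)$, compute
\begin{equation}
\hat\mu_{(1)}=\tE_6(\hat\varphi)-\frac{\cL}{2}\,\hat g_6^\T\Theta\hat g_4 . \label{eq:est}
\end{equation}
\end{enumerate}
The estimator $\hat\mu$ is the average of (\ref{eq:est}) over the six cyclic shifts of the folds. The variance estimator $\hat V$ is the corresponding average of $\tE_6\{(\hat\varphi-\hat\mu)^2\}$.

\subsection{Estimation of the inverse Hessian}\label{sec:matrices}

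We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Let $\|D\|_{(t)}$ be the maximum of $|v^\T Dv'|$ over unit vectors $v,v'$ with at most $t$ nonzero entries each. On any subsample, the kernel estimator of the Hessian with bandwidth $b$ (Powell 1991) is the average of
\begin{equation}
T\hat w\,(2b)^{-1}1\{|Y-h^\T\hat\beta|\le b\}\,hh^\T. \label{eq:kernel}
\end{equation}
Let $\hat H_*$ be this estimator on one half of $I_3$, with bandwidth $b_*=\{(m+\log n)/n\}^{1/3}$. Put $\Omega=\hat H_*^{-1}$, or $\Omega=0$ if $\hat H_*$ is singular. Let $K=\lceil\log_2n\rceil$, and take $2K+1$ disjoint batches of equal size $N\asymp n/\log n$ from the other half. Denote their kernel estimators by $\hat H_0(b)$ and by $\hat H_k(b),\hat H'_k(b)$ for $k=1,\ldots,K$. There are three versions of the method.

\vspace{.05in}
\noindent{\it Version I.} Take $M=\Theta=0$. This is a cross-fitted form of Tan's estimator.

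\vspace{.05in}
\noindent{\it Version II.} Let $b=n^{-1/12}+m(\log n)^2/n$. Starting from $M_0=0$, set
\[
M_k=\Omega+\{I-\Omega\hat H_k(b)\}M_{k-1},\qquad k=1,\ldots,K,
\]
and $M=M_K$. Define $M'$ in the same way from the $\hat H'_k(b)$, and put
\[
\Theta=M+M'-M\hat H_0(b^2)M' .
\]
The recursion is a Neumann series with independent factors, a device used for optimization by Agarwal et al.~(2017). The last step permits a bandwidth $b^2$ at which the kernel estimator itself may be singular.

\vspace{.05in}
\noindent{\it Version III.} Let $t=\min(\lceil n^{5/8}\rceil,m+1)$, $j_0=\lceil(\log_2n)/8\rceil$ and $b_j=2^{-j}$, with the convention $\hat H_k(b_{-1})=0$. Starting from $\Theta_0=0$, compute for $k=1,\ldots,K$
\begin{equation}
\hat R_k=\hat H_k(b_{j_0})-\sum_{j=0}^{j_0}\{\hat H_k(b_j)-\hat H_k(b_{j-1})\}\,\Theta_{k-1}\,\hat H'_k(b_{j_0-j}). \label{eq:Rk}
\end{equation}
Let $F_k$ minimize $\|\hat R_k-F\|_{(t)}$ over symmetric $F$ with $\|F\|\le2^{2-k}\|\hat H_*\|$, and set $\Theta_k=\Theta_{k-1}+\Omega F_k\Omega$. Finally take $M=\Theta=\Theta_K$. This version makes $H\Theta H$ very close to $H$ in sparse directions, which suffices because $\hat\beta-\bar\beta$ is approximately sparse. The pairing of fine with coarse bandwidths in (\ref{eq:Rk}) adapts the hyperbolic truncation of Robins et al.~(2008).

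Versions I and II need only convex Lasso fits and matrix operations. Version III involves a search over supports, for which we do not have a polynomial-time algorithm.

\section{High-dimensional analysis}\label{sec:theory}

\subsection{Asymptotic expansion}

The distribution of $O$ and the dimensions may change with $n$. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

\begin{ass}\label{ass:reg}
For a constant $C_0$, the following conditions hold:
\begin{itemize}
\item[(i)] $\|f\|_\infty\le C_0$, $\|h\|_\infty\le C_0$ and $\bar w\le C_0$ almost surely, and $\|T\bar e\|_{\psi_2}\le C_0$;
\item[(ii)] $\|v^\T f\|_{\psi_2}\le C_0$ and $\|v^\T h\|_{\psi_2}\le C_0$ for all unit vectors $v$;
\item[(iii)] given $(T=1,X)$, $Y$ has a density $\xi(y|X)$ that is at most $C_0$ and $C_0$-Lipschitz in $y$;
\item[(iv)] all eigenvalues of $\Sigma=E(T\bar wff^\T)$ and $\bar H=E\{T\bar w\,\xi(h^\T\bar\beta|X)hh^\T\}$ are at least $1/C_0$;
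\item[(v)] $\mathrm{var}(\bar\varphi)\ge1/C_0$ and $E|\bar\varphi-\bar\mu|^3\le C_0$.
\end{itemize}
\end{ass}

\begin{ass}\label{ass:sparse}
$s_\gamma L=o(n^{1/2})$ and $s_\alpha L=O(n^{3/4})$.
\end{ass}

Condition (i) is also assumed by Tan (2024), and (v) is used only for the Wald intervals. Conditions (ii)--(iv) replace, and are stronger than, his compatibility and margin conditions. Smoothness of the density in $y$ is a common assumption in quantile regression (Belloni \& Chernozhukov 2011). We assume no smoothness in $X$ and no sparsity of $\bar H^{-1}$.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{ass:reg} and \ref{ass:sparse} hold and that $A_0$ is sufficiently large, depending only on $(C_0,\Lambda)$. Then $\hat\mu$ satisfies (\ref{eq:expan}), with all three working models possibly misspecified, in each of the following cases:
\begin{itemize}
\item[(i)] version I is used and $s_\beta L=o(n^{1/2})$;
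\item[(ii)] version II is used, $m\log^2n=o(n)$, $s_\beta L=o(n^{2/3})$ and $s_\beta L\,m^2\log^4n=o(n^{5/2})$;
\item[(iii)] version III is used, $m=o(n)$ and $s_\beta L\log^4n=O(n^{5/8})$.
\end{itemize}
In each case $(n/\hat V)^{1/2}(\hat\mu-\bar\mu)$ converges in distribution to $\mathrm N(0,1)$.
\end{thm}

One- and two-sided Wald intervals therefore have asymptotically exact coverage for $\mu^{1+}(h^\T\bar\beta)$ if the propensity score model or the mean model is correct. If the quantile model is correct as well, they have exact coverage for the sharp bound. The theorem applies to every sequence of distributions satisfying its conditions, so these conclusions are uniform.

Condition (\ref{eq:tan}) implies Assumption \ref{ass:sparse} and the condition in (i). Indeed $L\le5\log p^\dag$ if $p^\dag\ge n^{1/4}$, and otherwise all sparsities are below $n^{1/4}$. The main gain is in (ii) and (iii). The wider range for $s_\alpha$ is needed to make use of it, because $\bar\alpha$ and $\bar\beta$ have the same slopes in a linear location model with $f=h$.

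\subsection{Optimality of the quantile sparsity}

Let $\mathcal P(m,s)$ be the class of distributions for which $X$ is uniform on $\{-1,1\}^m$, $h=(1,X^\T)^\T$, $f\equiv1$, $\pi^*\equiv1/2$, Assumption \ref{ass:reg} holds, and $s_\beta\le s+1$. In this class the propensity score model is correct and $s_\gamma=s_\alpha=1$.

\begin{thm}\label{thm:lower}
Let $C_0$ be sufficiently large, depending on $\Lambda$. Suppose that $n^{1/4}\le s\le n^{3/4}$ and $m\ge16s$, and put
\[
\Psi=\frac{\min(s,\sqrt m)}{n}+\frac1{\log^2n}\left[\Big(\frac sn\Big)^{3/2}+\min\left\{\Big(\frac sn\Big)^{4/3},\Big(\frac{sm^2}{n^4}\Big)^{1/3}\right\}\right].
\]
(i) There is $c>0$ such that, for all large $n$ and every estimator $\check\mu$,
\[
\sup_{P\in\mathcal P(m,s)}P(|\check\mu-\bar\mu|\ge c\Psi)\ge1/4 .
\]
(ii) If $\liminf \min(s,\sqrt m)/\sqrt n>0$, then no estimator satisfies (\ref{eq:expan}) uniformly over $\mathcal P(m,s)$.
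\end{thm}

Together the two theorems identify the critical exponent.

\begin{cor}\label{cor:phase}
Let $m=\lceil n^a\rceil$, $0<\sigma\le a$ and $L=O(\log n)$. Consider all sequences of distributions that satisfy Assumptions \ref{ass:reg} and \ref{ass:sparse}, with $C_0$ large, and $s_\beta\le n^\sigma$. If $\sigma<\sigma^*(a)$, then a version of $\hat\mu$ chosen according to $a$ alone satisfies (\ref{eq:expan}) along every such sequence. If $\sigma>\sigma^*(a)$, then no estimator does, and for $a\ne1$ no estimator is even root-$n$ consistent along every such sequence.
\end{cor}

In particular, the quantile coefficients need not be sparse at all when $a<2/3$. Ignoring logarithms, the exponents can be interpreted as follows. The cubic Taylor remainder is $(s_\beta/n)^{3/2}$, which gives $2/3$. The variance of the correction in version II is negligible when the final bandwidth exceeds $(m/n)^2$. The resulting smoothing bias $(s_\beta/n)(m/n)^2$ gives $5/2-2a$. In sparse directions the Hessian can be estimated with error $(s_\beta/n)^{1/3}$, which leaves $(s_\beta/n)^{4/3}$ and gives $5/8$.

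The next result explains why regularity beyond Tan's is required. His margin condition asks that $Q(\bar\beta+v)-Q(\bar\beta)\ge\kappa_1E\{T\bar w(h^\T v)^2\}$ for $\|v\|_1\le\zeta_1$, with constants $\kappa_1,\zeta_1>0$. His compatibility conditions hold for orthonormal regressors with a constant propensity score.

\begin{pro}\label{pro:need}
For each $a\in(1/2,1)$, there is a class of distributions with $m\le n^a$ over which no estimator of $\bar\mu$ is uniformly root-$n$ consistent, although $f\equiv1$, $\pi^*\equiv1/2$, $Y$ is bounded, $h$ is bounded and orthonormal, the quantile model is correct, and the margin condition holds with fixed constants.
\end{pro}

We do not claim that our logarithmic factors or Assumption \ref{ass:sparse} are optimal. The class $\mathcal P(m,s)$ allows a misspecified quantile model, as Tan's theorem does. We have not determined whether the exponents change when that model is known to be correct.

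\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Agarwal, N., Bullins, B., and Hazan, E. (2017) Second-order stochastic optimization for machine learning in linear time, {\em Journal of Machine Learning Research}, 18(116), 1--40.
\item Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018) Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization, {\em IEEE Transactions on Information Theory}, 64, 4872--4894.
\item Belloni, A. and Chernozhukov, V. (2011) $\ell_1$-penalized quantile regression in high-dimensional sparse models, {\em Annals of Statistics}, 39, 82--130.
\item Bickel, P.J. and Ritov, Y. (1988) Estimating integrated squared density derivatives: Sharp best order of convergence estimates, {\em Sankhy\=a A}, 50, 381--393.
\item Bradic, J., Wager, S., and Zhu, Y. (2019) Sparsity double robust inference of average treatment effects, arXiv:1905.00744.
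\item B\"uhlmann, P. and van de Geer, S. (2011) {\em Statistics for High-Dimensional Data}, Springer.
\item Dorn, J. and Guo, K. (2023) Sharp sensitivity analysis for inverse propensity weighting via quantile balancing, {\em Journal of the American Statistical Association}, 118, 2645--2657.
\item Dorn, J., Guo, K., and Kallus, N. (2025) Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding, {\em Journal of the American Statistical Association}, 120, 331--342.
\item He, X., Tan, K.M., and Zhou, W.-X. (2022) Robust estimation and inference for expected shortfall regression with many regressors, arXiv:2212.05565.
\item Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables, {\em Journal of the American Statistical Association}, 58, 13--30.
\item Ji, W., Lei, L., and Spector, A. (2023) Model-agnostic covariate-assisted inference on partially identified causal effects, arXiv:2310.08115.
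\item Kong, W. and Valiant, G. (2018) Estimating learnability in the sublinear data regime, {\em Advances in Neural Information Processing Systems}, 31.
\item Liu, L., Wang, X., and Wang, Y. (2023) Root-$n$ consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity, arXiv:2305.04174.
\item Powell, J.L. (1991) Estimation of monotonic regression models under quantile restrictions, in {\em Nonparametric and Semiparametric Methods in Econometrics and Statistics}, Cambridge University Press.
\item Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals, in {\em Probability and Statistics: Essays in Honor of David A. Freedman}, IMS, 335--421.
\item Tan, Z. (2006) A distributional approach for causal inference using propensity scores, {\em Journal of the American Statistical Association}, 101, 1619--1637.
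\item Tan, Z. (2024) Model-assisted sensitivity analysis for treatment effects under unmeasured confounding via regularized calibrated estimation, {\em Journal of the Royal Statistical Society}, Ser.~B, 86, 1339--1363; arXiv:2209.11383.
\item Verzelen, N. and Gassiat, E. (2018) Adaptive estimation of high-dimensional signal-to-noise ratios, {\em Bernoulli}, 24, 3683--3710.
\item Zhang, S., He, X., Tan, K.M., and Zhou, W.-X. (2023) High-dimensional expected shortfall regression, arXiv:2307.02695.
\end{description}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}

\begin{center}{\Large Supplementary Material}\end{center}

\section{Technical details}

The letters $c,C$ denote positive constants that do not depend on $n$ and may change between uses. The abbreviation whp means with probability tending to one. For a function of $O$, $P(\cdot)$ denotes its expectation over a new observation, with all estimates held fixed. Put $\cN(v)=\|v\|^2+\lambda\|v\|_1$ and
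\[
r_1^2=s_\gamma\lambda^2,\qquad r_2^2=(s_\gamma+s_\beta)\lambda^2,\qquad r_3^2=(s_\gamma+s_\beta+s_\alpha)\lambda^2 .
\]
In every case of Theorem \ref{thm:main},
\begin{equation}
r_1^2=o(n^{-1/2}),\qquad r_2^3=o(n^{-1/2}),\qquad r_3^2=O(n^{-1/4}),\qquad s_\gamma\lambda=o(1). \label{eq:rates}
\end{equation}
Assumption \ref{ass:reg} and (\ref{eq:rates}) are in force through Section \ref{sec:prf-main}. Expectations of products of linear forms in $f$ and $h$ are bounded by H\"older's inequality and Assumption \ref{ass:reg}(ii) without further comment.

\subsection{Preliminary lemmas}

The first two lemmas record standard arguments in the form that we need.

\begin{lem}\label{lem:lasso}
Let $\ell$ be a finite convex function. Let $\bar\theta$ be supported on a set $S$ that contains the intercept, and let $r^2\ge|S|\lambda^2$. For $c_1,C_1,C_2>0$ and $A_0\ge2C_1$, there is $\kappa=\kappa(c_1,C_1,C_2,A_0)$ with the following property. If
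\begin{equation}
\ell(\bar\theta+v)-\ell(\bar\theta)\ge c_1\|v\|^2-C_1\lambda\|v\|_1-C_2r^2\quad\text{whenever }\cN(v)\le\kappa r^2, \label{eq:rsc}
\end{equation}
then a Lasso estimator $\hat\theta$ exists, and every such estimator satisfies $\cN(\hat\theta-\bar\theta)\le\kappa r^2$.
\end{lem}

\begin{proof}
From $\bar\theta$ to $\bar\theta+v$, the penalty increases by at least
\[
A_0\lambda(\|v\|_1-2\|v_S\|_1)\ge A_0\lambda\|v\|_1-2A_0r\|v\| .
\]
Under (\ref{eq:rsc}), the penalized loss thus increases by at least $c_1\|v\|^2/2+C_1\lambda\|v\|_1-(C_2+2A_0^2/c_1)r^2$. For large $\kappa$ this is positive on the boundary of the compact convex set $\{\cN(v)\le\kappa r^2\}$. Convexity completes the proof.
\end{proof}

In each use of this lemma, $C_1$ will depend only on $(C_0,\Lambda)$, so that a single $A_0$ suffices.

For a matrix $F$, let $|F|_t$ be the maximum of $\|Fv\|$ over $t$-sparse unit vectors. Split any vector $v$ into blocks of $t$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt t$, and hence
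\begin{equation}
|v^\T Dv|\le\|D\|_{(t)}(\|v\|+\|v\|_1/\sqrt t)^2 . \label{eq:shell}
\end{equation}

\begin{lem}\label{lem:conc}
Let $\zeta$ be $f$ or $h$, with dimension $k$. Let $W\ge0$ be a fixed function of $O$ such that $E(W^j|X)\le C^jb^{1-j}$ for all $j\ge2$, where $0<b\le1$. Let $\Delta$ be the centered average of $W\zeta\zeta^\T$ over $n'$ observations.
\begin{itemize}
\item[(i)] For fixed vectors $v,v'$, $E(v^\T\Delta v')^2\le C\|v\|^2\|v'\|^2/(n'b)$.
\item[(ii)] For fixed $k\times k$ matrices $F,F'$ and $t\le k$, with probability at least $1-1/n$,
\[
\|F^\T\Delta F'\|_{(t)}\le C(\sqrt x+x)|F|_t|F'|_t,\qquad x=\frac{t\log(ek/t)+\log n}{n'b}.
\]
\end{itemize}
\end{lem}

\begin{proof}
For unit $v,v'$, we have $E|Wv^\T\zeta\zeta^\T v'|^j\le j!\,C^jb^{1-j}$. The case $j=2$ gives (i). By Bernstein's inequality,
\[
|v^\T\Delta v'|\le C\{\sqrt{y/(n'b)}+y/(n'b)\}
\]
with probability at least $1-2e^{-y}$. Take a $1/4$-net of the unit sphere on each support of size $t$, with at most $(9ek/t)^t$ points in all. Apply the last bound to $(Fv,F'v')$ for every pair of net points. The norm $\|\cdot\|_{(t)}$ is at most twice the maximum over these pairs, so a union bound gives (ii).
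\end{proof}

Write $u=\hat\gamma-\bar\gamma$, $\delta=\hat\beta-\bar\beta$ and $\rho_v=\rho(Y,h^\T(\bar\beta+v))-\rho(Y,h^\T\bar\beta)$, so that $|\rho_v|\le|h^\T v|$. The second derivative of $q\mapsto E\{\rho(Y,q)|T=1,X\}$ is $\xi(q|X)$, and $\nabla Q(\bar\beta)=0$. Assumption \ref{ass:reg}(iii) therefore gives
\begin{equation}
|Q(\bar\beta+v)-Q(\bar\beta)-v^\T\bar Hv/2|\le C\|v\|^3,\qquad\|\nabla Q(\bar\beta+v)-\bar Hv\|\le C\|v\|^2 . \label{eq:taylor}
\end{equation}
The analysis of $\hat\beta$ in Tan (2024) requires $s_\beta\lambda$ to be small. The next lemma does not.

\begin{lem}\label{lem:pilot}
We have $\cN(u)\le Cr_1^2$ and $\cN(\delta)\le Cr_2^2$ whp.
\end{lem}

\begin{proof}
The increment of the first loss from $\bar\gamma$ to $\bar\gamma+v$ is
\[
v^\T\tE_1\{(1-T-T\bar w)f\}+\tE_1\{T\bar w(e^{-f^\T v}-1+f^\T v)\}.
\]
By (\ref{eq:stat}) and Hoeffding's inequality, all entries of $\tE_1\{(1-T-T\bar w)f\}$ and of $\tE_1(T\bar wff^\T)-\Sigma$ are at most $C\lambda$ in magnitude whp. For $\|v\|_1\le1$, the second term of the increment is at least $c\,v^\T\tE_1(T\bar wff^\T)v$. The increment is then at least $c\|v\|^2-C\lambda\|v\|_1$. Since $\cN(v)\le\kappa r_1^2$ implies $\|v\|_1\le\kappa s_\gamma\lambda=o(1)$, Lemma \ref{lem:lasso} gives the first claim. On that event $\|u\|_1=o(1)$, so for large $n$,
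\begin{equation}
\bar w/2\le\hat w\le2\bar w,\qquad|\hat w-\bar w|\le C|f^\T u|,\qquad|\hat w-\bar w+\hat wf^\T u|\le C(f^\T u)^2 . \label{eq:w}
\end{equation}

Condition on $I_1$, within this event. By (\ref{eq:taylor}) and (\ref{eq:w}), for $\|v\|$ below a fixed constant,
\[
P(T\hat w\rho_v)\ge c\|v\|^2-Cr_1\|v\|\ge c\|v\|^2/2-Cr_1^2 .
\]
The variable $\rho_v$ is a 1-Lipschitz function of $h^\T v$ that vanishes at zero, and $\hat w$ and $\|h\|_\infty$ are bounded. Symmetrization, contraction and concentration (B\"uhlmann \& van de Geer 2011, Theorems 14.2--14.4; see also Tan 2024, Lemma S4) give, for each $R>0$ and with probability at least $1-1/n$,
\[
\sup_{\|v\|_1\le R}|(\tE_2-P)(T\hat w\rho_v)|\le C\lambda R .
\]
Apply this with $R=2^j\lambda$ for $0\le j\le\log_2n$. Then whp $|(\tE_2-P)(T\hat w\rho_v)|\le C\lambda(2\|v\|_1+\lambda)$ for all $\|v\|_1\le n\lambda/2$. This range contains $\{\cN(v)\le\kappa r_2^2\}$ for large $n$. Thus (\ref{eq:rsc}) holds with $r=r_2$.
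\end{proof}

From here through Section \ref{sec:prf-main}, we condition on $I_1\cup I_2$ within the event of Lemma \ref{lem:pilot}. All bounds are uniform over that event. Define
\[
g=P(T\hat w\hat\psi h),\qquad\bar g=P(T\bar w\hat\psi h)=\nabla Q(\hat\beta),\qquad z=g-\bar g,
\]
and $H=P\{T\hat w\,\xi(h^\T\hat\beta|X)hh^\T\}$. By (\ref{eq:w}) and the Lipschitz condition, $\|H-\bar H\|\le Cr_2$. The eigenvalues of $H$ thus lie in $[c,C]$. Together with (\ref{eq:taylor}) and (\ref{eq:w}), this yields
\begin{gather}
\|z\|\le Cr_1,\qquad\|g\|\le Cr_2,\qquad\|\bar g-H\delta\|\le Cr_2^2, \label{eq:g}\\
Q(\hat\beta)-Q(\bar\beta)=\bar g^\T H^{-1}\bar g/2+O(r_2^3). \label{eq:excess}
\end{gather}
For $k=4,6$ and fixed $v$, the variable $v^\T(\hat g_k-g)$ is an average of independent centered sub-Gaussian terms, so
\begin{equation}
\|v^\T(\hat g_k-g)\|_{\psi_2}\le C\|v\|/\sqrt n . \label{eq:ghat}
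\end{equation}

\subsection{Reduction to a quadratic form}

\begin{lem}\label{lem:reduce}
Suppose that $M=0$ or $m=o(n)$, that $\|M\|$ is whp bounded by a constant depending only on $C_0$, and that
\begin{equation}
\|\Theta g\|+\|\Theta^\T g\|+\|\Theta\|_F/\sqrt n=o_p(1). \label{eq:small}
\end{equation}
Then $P\{(\hat\varphi-\bar\varphi)^2\}=o_p(1)$ and
\[
\hat\mu_{(1)}=\tE_6(\bar\varphi)+\cL D+o_p(n^{-1/2}),\qquad D=\tfrac12\bar g^\T H^{-1}\bar g+z^\T Mg-\tfrac12g^\T\Theta g .
\]
\end{lem}

\begin{proof}
First, we bound $\eta=\hat\alpha-\bar\alpha$. Put $d=M\hat g_4$. Then $\|d\|=o_p(1)$, by (\ref{eq:g}) and $E\|\hat g_4-g\|^2\le Cm/n$. The residual
\[
e^\sharp=Y^\sharp-f^\T\bar\alpha=\bar e+\cL(\rho_\delta-\hat\psi h^\T d)
\]
therefore satisfies $\|Te^\sharp\|_{\psi_2}\le C$ whp, given $I_1,\ldots,I_4$. Let $B=P(T\hat w\hat\psi fh^\T)$, so that $\|B\|\le C$. By (\ref{eq:stat}), $\tE_5(T\hat we^\sharp f)=v_1+v_2$, where
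\begin{align*}
v_1&=(\tE_5-P)(T\hat we^\sharp f)-\cL BM(\hat g_4-g),\\
v_2&=P\{T(\hat w-\bar w)\bar ef\}+\cL P(T\hat w\rho_\delta f)-\cL BMg .
\end{align*}
A union bound over coordinates, using (\ref{eq:ghat}) and the independence of $M$ and $I_4$, gives $\|v_1\|_\infty\le C\lambda$ whp. By (\ref{eq:w}) and (\ref{eq:g}), $\|v_2\|\le Cr_2$ whp.

Let $\hat\Sigma=\tE_5(T\hat wff^\T)$ and $t'=\min(s_\gamma+s_\beta+s_\alpha,p+1)$. Lemma \ref{lem:conc} with $b=1$ gives $\|\hat\Sigma-P(T\hat wff^\T)\|_{(t')}\le Cr_3$ whp. For fixed $\kappa$, we have $\|v\|+\|v\|_1/\sqrt{t'}=O(r_3)$ on $\{\cN(v)\le\kappa r_3^2\}$. By (\ref{eq:shell}), $v^\T\hat\Sigma v\ge c\|v\|^2-r_3^2$ on this set for large $n$. The increment of the loss is $v^\T\hat\Sigma v/2-v^\T(v_1+v_2)$, so it satisfies (\ref{eq:rsc}) with $r=r_3$. Hence $\cN(\eta)\le Cr_3^2$ whp.

Second, the difference
\[
\hat\varphi-\bar\varphi=T(\hat w-\bar w)\bar e+T\hat w(\cL\rho_\delta-f^\T\eta)+(1-T)f^\T\eta
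\]
has $L_2(P)$ norm $O_p(r_3)$. Since $\hat\varphi$ does not use $I_6$, it follows that $(\tE_6-P)(\hat\varphi-\bar\varphi)=o_p(n^{-1/2})$.

Third, we calculate the bias. By (\ref{eq:stat}), $P\{\varphi(\bar\gamma,\hat\alpha,\hat\beta)\}=\bar\mu+\cL\{Q(\hat\beta)-Q(\bar\beta)\}$. Put $\hat e=e^\sharp-f^\T\eta$, so that $\tilde Y(\hat\beta)-f^\T\hat\alpha=\hat e+\cL\hat\psi h^\T d$. Then
\begin{equation}
P(\hat\varphi)-\bar\mu=\cL\{Q(\hat\beta)-Q(\bar\beta)+z^\T d\}+P\{T(\hat w-\bar w)\hat e\}. \label{eq:bias}
\end{equation}
By (\ref{eq:w}), the last term is $-P(T\hat w\hat ef^\T u)+O_p(r_1^2)$. Moreover,
\[
P(T\hat w\hat ef^\T u)=u^\T\tE_5(T\hat w\hat ef)-(\tE_5-P)(T\hat we^\sharp f^\T u)+\eta^\T(\tE_5-P)(T\hat wff^\T u).
\]
The first term is at most $A_0\lambda\|u\|_1\le Cr_1^2$ in magnitude, by the optimality conditions for $\hat\alpha$. The second is $O_p(r_1/\sqrt n)$. Each coordinate of $T\hat wff^\T u$ has sub-Gaussian norm at most $Cr_1$, so the third is at most $Cr_1\lambda\|\eta\|_1\le Cr_1r_3^2$ in magnitude whp. All three are $o_p(n^{-1/2})$ by (\ref{eq:rates}). Also $z^\T d=z^\T Mg+O_p(r_1/\sqrt n)$ by (\ref{eq:ghat}).

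Finally, $\hat g_4$, $\hat g_6$ and $\Theta$ are independent. Given $\Theta$, (\ref{eq:ghat}) bounds the second moment of $\hat g_6^\T\Theta\hat g_4-g^\T\Theta g$ by
\[
C(\|\Theta g\|^2+\|\Theta^\T g\|^2)/n+C\|\Theta\|_F^2/n^2=o_p(1/n).
\]
Substituting these bounds and (\ref{eq:excess}) into (\ref{eq:bias}) and (\ref{eq:est}) proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:prf-main}

Let $H(b)$ be the expectation of (\ref{eq:kernel}). By Assumption \ref{ass:reg}(iii), the scalar weight in (\ref{eq:kernel}) satisfies the condition of Lemma \ref{lem:conc}, and
\begin{equation}
\|H(b)-H\|\le Cb . \label{eq:smooth}
\end{equation}
If $m=o(n)$, Lemma \ref{lem:conc}(ii) with $t=m+1$ gives $\|\hat H_*-H\|\le Cb_*=o(1)$ whp. In the next two lemmas we may therefore also condition on $\hat H_*$ and suppose that
\begin{equation}
\|\Omega\|\le C,\qquad\|I-\Omega H\|\le1/5,\qquad\|H\|\le2\|\hat H_*\|\le C, \label{eq:Omega}
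\end{equation}
with $C$ depending only on $C_0$.

\begin{lem}\label{lem:II}
In case (ii) of Theorem \ref{thm:main}, the conditions of Lemma \ref{lem:reduce} hold and $D=o_p(n^{-1/2})$.
\end{lem}

\begin{proof}
Here $b\to0$ and $(m+\log n)/(Nb)\to0$. By Lemma \ref{lem:conc}(ii), (\ref{eq:smooth}) and (\ref{eq:Omega}), whp $\|I-\Omega\hat H_k(b)\|\le1/2$ for all $k=1,\ldots,K$. Then $\|M_k\|\le2\|\Omega\|$ for all $k$. The recursion can be written as
\[
M_k-H^{-1}=(I-\Omega H)(M_{k-1}-H^{-1})-\Omega\{\hat H_k(b)-H\}M_{k-1}.
\]
Thus $M-H^{-1}=U+V$, where
\begin{align*}
U&=-(I-\Omega H)^KH^{-1}-\sum_{k=1}^K(I-\Omega H)^{K-k}\Omega\{H(b)-H\}M_{k-1},\\
V&=-\sum_{k=1}^K(I-\Omega H)^{K-k}\Omega\{\hat H_k(b)-H(b)\}M_{k-1}.
\end{align*}
We have $\|U\|\le C(5^{-K}+b)\le Cb$ whp.

Let $v,v'$ be independent of the batches that define $M$. Multiply the $k$th summand of $v^\T Vv'$ by $1\{\|M_{k-1}\|\le2\|\Omega\|\}$, which changes nothing whp. Since $M_{k-1}$ is independent of batch $k$, Lemma \ref{lem:conc}(i) bounds the mean absolute value of this summand, given $v,v'$, by $C5^{k-K}(Nb)^{-1/2}\|v\|\|v'\|$. Since $n^{-1/12}\le b\le1$, we have $(Nb)^{-1/2}\le(Nb^2)^{-1/2}=o(b^2)$. Therefore
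\begin{equation}
v^\T Vv'=O_p(b^2)\|v\|\|v'\| . \label{eq:V}
\end{equation}
The same statements hold for $M'-H^{-1}=U'+V'$.

Direct multiplication gives
\[
H^{-1}-\Theta=UHU'+UHV'+VH(M'-H^{-1})+M\{\hat H_0(b^2)-H\}M' .
\]
Each term has quadratic form $O_p(b^2r_2^2)$ at $g$. For the first, use the operator norms. For the second and third, use (\ref{eq:V}) and the independence of the two sets of batches. For the fourth, condition on $(M,M')$ and use Lemma \ref{lem:conc}(i) and (\ref{eq:smooth}). Substituting $\bar g=g-z$ in $D$, we obtain
\[
D=\tfrac12g^\T(H^{-1}-\Theta)g+z^\T(U+V)g+\tfrac12z^\T H^{-1}z=O_p(b^2r_2^2+br_1r_2+r_1^2).
\]
This is $o_p(n^{-1/2})$, because $r_1^2=o(n^{-1/2})$ and
\[
b^2r_2^2\le2n^{-1/6}r_2^2+\frac{2m^2\log^4n}{n^2}\Big(r_1^2+\frac{s_\beta L}n\Big)=o(n^{-1/2}).
\]

It remains to check (\ref{eq:small}). Put $\Delta=\hat H_0(b^2)-H(b^2)$. The matrix $\Theta+M\Delta M'$ has bounded operator norm whp. Lemma \ref{lem:conc}(i), applied coordinatewise, gives $E\|\Delta v\|^2\le Cm\|v\|^2/(Nb^2)$ and $E\|\Delta\|_F^2\le Cm^2/(Nb^2)$. By the choice of $b$,
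\[
m/(Nb^2)\le Cn^{1/12},\qquad m^2/(Nb^2)\le Cn/\log^3n .
\]
Hence $\|\Theta g\|^2+\|\Theta^\T g\|^2=O_p(n^{1/12}r_2^2)=o_p(1)$ and $\|\Theta\|_F^2=O_p(m+n/\log^3n)=o_p(n)$.
\end{proof}

\begin{lem}\label{lem:III}
In case (iii) of Theorem \ref{thm:main}, the conditions of Lemma \ref{lem:reduce} hold and $D=o_p(n^{-1/2})$.
\end{lem}

\begin{proof}
By construction each $\Theta_k$ is symmetric, with $\|\Theta_k\|\le4\|\hat H_*\|\|\Omega\|^2\le C$. Since $m=o(n)$, the conditions of Lemma \ref{lem:reduce} hold. Put $R_k=H-H\Theta_kH$. We first show that whp, for all $k=1,\ldots,K$,
\begin{equation}
\|\hat R_k-R_{k-1}\|_{(t)}\le\varrho:=Cn^{-1/8}\log^{5/2}n . \label{eq:Rerr}
\end{equation}
Condition on the earlier batches, which determine $\Theta_{k-1}$. Write $\hat\Gamma_j=\hat H_k(b_j)-\hat H_k(b_{j-1})$, with expectation $\Gamma_j$. By (\ref{eq:smooth}), $\|\Gamma_j\|\le C2^{-j}$, and $\sum_j\Gamma_j=H(b_{j_0})$. Consequently
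\[
\sum_j\Gamma_j\Theta_{k-1}H(b_{j_0-j})-H\Theta_{k-1}H=\sum_j\Gamma_j\Theta_{k-1}\{H(b_{j_0-j})-H\}+\{H(b_{j_0})-H\}\Theta_{k-1}H
\]
has operator norm at most $C(j_0+1)2^{-j_0}\le Cn^{-1/8}\log n$.

For the stochastic error, put $x_0=n^{-3/8}\log^2n$. At sparsity $t$ and bandwidth $b_j$ with $j\le j_0$, the quantity $x$ in Lemma \ref{lem:conc} is at most $Cx_02^j=o(1)$. Fix $j$, and write $l=j_0-j$ and $\hat H'=\hat H'_k(b_l)$. That lemma gives $\|\hat H'\|_{(t)}\le C$. Applied with sparsity $m+1$, it gives $\|\hat H'\|\le C2^l\log n$. Since $\hat H'$ is positive semidefinite,
\[
|\hat H'|_t^2\le\|\hat H'\|\,\|\hat H'\|_{(t)}\le C2^l\log n .
\]
Now decompose
\[
\hat\Gamma_j\Theta_{k-1}\hat H'-\Gamma_j\Theta_{k-1}H(b_l)=(\hat\Gamma_j-\Gamma_j)\Theta_{k-1}\hat H'+\Gamma_j\Theta_{k-1}\{\hat H'-H(b_l)\}.
\]
Conditionally on $\hat H'$, Lemma \ref{lem:conc}(ii) bounds the $\|\cdot\|_{(t)}$ norm of the first term by $C(x_02^j)^{1/2}(2^l\log n)^{1/2}$. It bounds that of the second by $C(x_02^l)^{1/2}$. Both are at most $Cn^{-1/8}\log^{3/2}n$, and so is $\|\hat H_k(b_{j_0})-H\|_{(t)}$. Summing over $j$ proves (\ref{eq:Rerr}). Over all $j$ and $k$ we have excluded $O(\log^2n)$ events, each of probability at most $1/n$.

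Next, under (\ref{eq:Rerr}), we show by induction that $R_k=U_k+V_k$, where
\[
U_k\text{ is symmetric},\qquad\|U_k\|\le2^{1-k}\|\hat H_*\|,\qquad\|V_k\|_{(t)}\le2k\varrho .
\]
For $k=0$ take $U_0=H$ and $V_0=0$. If the claim holds for $k-1$, then $U_{k-1}$ is feasible in the definition of $F_k$, so $\|\hat R_k-F_k\|_{(t)}\le(2k-1)\varrho$. Put
\[
V_k=R_{k-1}-F_k,\qquad U_k=F_k-H\Omega F_k\Omega H .
\]
Their sum is $R_k$, and $\|V_k\|_{(t)}\le2k\varrho$. By (\ref{eq:Omega}), $\|U_k\|\le(2/5+1/25)\|F_k\|\le2^{1-k}\|\hat H_*\|$. This completes the induction and gives $\|R_K\|_{(t)}\le Cn^{-1/8}\log^{7/2}n$.

Since $M=\Theta$ is symmetric and $g=\bar g+z$, (\ref{eq:g}) shows that
\[
D=\tfrac12\bar g^\T(H^{-1}-\Theta)\bar g+\tfrac12z^\T\Theta z=\tfrac12\delta^\T R_K\delta+O(r_2^3+r_1^2).
\]
For large $n$, either $t=m+1$ or $t\ge s_\gamma+s_\beta$. In both cases $\|\delta\|+\|\delta\|_1/\sqrt t\le Cr_2$. By (\ref{eq:shell}) and the condition on $s_\beta$, whp
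\[
|\delta^\T R_K\delta|\le Cr_2^2n^{-1/8}\log^{7/2}n=o(n^{-1/2}).\qedhere
\]
\end{proof}

In case (i), Lemma \ref{lem:reduce} applies directly, with $D=O(r_2^2)=o(n^{-1/2})$. Thus $\hat\mu_{(1)}=\tE_6(\bar\varphi)+o_p(n^{-1/2})$ in all three cases. Averaging over the six shifts proves (\ref{eq:expan}).

Lemma \ref{lem:reduce} and Markov's inequality also give $\tE_6\{(\hat\varphi-\bar\varphi)^2\}=o_p(1)$. Under Assumption \ref{ass:reg}(v), $\tE\{(\bar\varphi-\bar\mu)^2\}-\mathrm{var}(\bar\varphi)=o_p(1)$ and $\hat\mu-\bar\mu=o_p(1)$. The triangle inequality then yields $\hat V/\mathrm{var}(\bar\varphi)\to1$ in probability. The normal limit follows from Lyapunov's theorem. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:lower}}

The construction places the quantile signal and a perturbation of the density on disjoint ranges of the outcome. This lets us compare two mixtures by conditioning on the observations that carry the signal.

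\vspace{.05in}
\noindent{\it The distributions.}
Fix a small $c_0>0$ and the following functions:
\begin{itemize}
\item a Lipschitz density $\xi_0$ with bounded support, equal to $c_0$ on $[-3,3]$, with mass $\tau$ on $(-\infty,0]$;
\item an odd Lipschitz function $\xi_1$ supported on $2\le|y|\le3$, with $|\xi_1|\le2c_0$ and $\int_0^\infty\xi_1=c_0$;
\item an even smooth function $G\ge0$ supported on $[-1,1]$, with $G(y)=1-y^2$ for $|y|\le1/2$.
\end{itemize}
For $S\subset\{1,\ldots,m\}$ of size $s$, let $Z_S=s^{-1/2}\sum_{j\in S}X_j$. Put $\epsilon=c_*\sqrt{s/n}$ for a small constant $c_*\le1$, and let $q_S$ be $\epsilon Z_S$ truncated to $[-1/4,1/4]$. For $0<b\le1$ and a function $\Phi$ with $|\Phi|\le2$, both chosen below, define $P_{S,\omega}$ through the conditional density
\[
\xi(y|X)=\xi_0(y)+q_S\,\xi_1(y)-\omega\,b\,G''(y/b)\,\Phi(Z_S).
\]
For $\omega\ge0$ below a fixed constant, this is a density, is uniformly bounded and Lipschitz, and is at least $c_0/2$ on $[-3,3]$. Let $P_*$ be the distribution with $\xi=\xi_0$. Write $Q_{S,\omega}$ and $Q_*$ for the corresponding expected losses.

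These distributions belong to $\mathcal P(m,s)$ for large $n$. Indeed $\bar w=1$, and $\nabla Q_{S,\omega}(0)=-c_0E(q_Sh)/2$ has norm at most $C\epsilon$. Also $\nabla^2Q_{S,\omega}(\beta)\succeq(c_0/4-C\|\beta\|)I$. By convexity, $\bar\beta$ is unique, $\|\bar\beta\|\le C\epsilon$, and $\bar H\succeq c_0I/8$. The loss is unchanged when a slope outside $S$ changes sign, so these slopes of $\bar\beta$ vanish. The moment conditions hold because $Y$ is bounded and $h$ is sub-Gaussian. Finally, the slope of $y\mapsto2y+\cL\rho(y,q)$ is at least 1, so
\[
\mathrm{var}(\bar\varphi)\ge E\{\mathrm{var}(Y|T=1,X)\}/2\ge c .
\]
The same argument, with $\epsilon=\omega=0$, covers $P_*$.

\vspace{.05in}
\noindent{\it Separation of the targets.}
We have $\bar\mu=E(Y|T=1)+\cL\min Q$. The first term is the same for all these distributions, because $E(q_S)=0$ and $G''$ is even. By symmetry the target under $P_{S,\omega}$ does not depend on $S$. Denote it by $\bar\mu_\omega$, and the target under $P_*$ by $\bar\mu_*$.

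Under $P_{S,0}$, the conditional distribution function is $\tau+c_0(y-q_S)$ on $[-2,2]$. The conditional expected loss is therefore minimized at $q_S$. Its excess is $c_0q_S^2/2$ at zero, and at most $C(q-q_S)^2$ at any $q$. Define $\beta_S$ by $h^\T\beta_S=\epsilon Z_S$. Since $E(\epsilon Z_S-q_S)^2\le C\epsilon^6$, for large $n$ we obtain
\begin{equation}
Q_{S,0}(\beta_S)-\min Q_{S,0}\le C\epsilon^6,\qquad Q_{S,0}(0)-\min Q_{S,0}\ge c\epsilon^2 . \label{eq:Q0}
\end{equation}
Moreover $Q_{S,0}(0)=Q_*(0)=\min Q_*$, so that
\begin{equation}
\bar\mu_*-\bar\mu_0\ge c\epsilon^2 . \label{eq:gap1}
\end{equation}
Integration by parts gives $\int\rho(y,q)\,bG''(y/b)\,dy=b^3G(q/b)$. Using $\min Q_{S,\omega}\le Q_{S,\omega}(\beta_S)$ and (\ref{eq:Q0}), we find
\begin{equation}
\bar\mu_0-\bar\mu_\omega\ge\tfrac12\cL\,\omega\,b^3E\{G(\epsilon Z_S/b)\Phi(Z_S)\}-C\epsilon^6 . \label{eq:gap2}
\end{equation}

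\vspace{.05in}
\noindent{\it Closeness of the mixtures.}
Let $\mathbb P_\omega$ be the mixture of $P_{S,\omega}^n$ over uniform $S$. Let $S'$ be an independent copy of $S$, and put $J=|S\cap S'|$ and $\bar J=s^2/m$. By comparison with the binomial law (Hoeffding 1963),
\begin{equation}
E(e^{\theta J})\le\exp\{(e^\theta-1)\bar J\},\qquad\theta\ge0 . \label{eq:mgf}
\end{equation}
Expand a function $F(Z_S)$ in products of the coordinates of $X$, and let $a_l$ be the sum of its squared coefficients of degree $l$. Coefficients of equal degree within $S$ are equal. Hence, for fixed $S,S'$,
\begin{equation}
0\le E\{F(Z_S)F(Z_{S'})\}=\sum_la_l\binom Jl\Big/\binom sl\le\sum_la_l(J/s)^l . \label{eq:fourier}
\end{equation}

The likelihood ratio of $P_{S,\omega}$ to $P_*$ is $(1+\ell_S)(1+k_S)$, where
\[
\ell_S=Tq_S\xi_1(Y)/c_0,\qquad k_S=-T\omega bG''(Y/b)\Phi(Z_S)/c_0
\]
have disjoint supports. Let $\mathcal L_S$ and $\mathcal K_S$ be the products of $1+\ell_S$ and of $1+k_S$ over the sample. Put $\bar{\mathcal L}=E_S(\mathcal L_S)$, and let $E_*$ denote expectation under $P_*^n$. Since $E(q_S)=0$, (\ref{eq:fourier}) gives $E_*(\ell_S\ell_{S'})\le C\epsilon^2J/s$. For small $c_*$, it follows that
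\begin{equation}
E_*(\mathcal L_S\mathcal L_{S'})\le e^{J/10}. \label{eq:LL}
\end{equation}

Let $\Pi$ be the probability law of $(S,S')$ with density $E_*(\mathcal L_S\mathcal L_{S'}/\bar{\mathcal L})$ relative to the uniform law. We bound its overlap by a second-moment argument of the kind used by Banks et al.~(2018). The variable $W_j=E_{S,S'}(\mathcal L_S\mathcal L_{S'}1\{J\ge j\})$ is at most $\bar{\mathcal L}^2$, so $W_j/\bar{\mathcal L}\le W_j^{1/2}$. By (\ref{eq:mgf}) and (\ref{eq:LL}),
\begin{equation}
\Pi(J\ge j)=E_*(W_j/\bar{\mathcal L})\le\{E_*(W_j)\}^{1/2}\le e^{\bar J-j/4}\le e^{-j/8}\qquad\text{for }j\ge8\bar J . \label{eq:tail}
\end{equation}

Now condition on which observations have $T=1$ and $|Y|\le1$, and on all the other observations. This determines every $\mathcal L_S$. Under $P_*$ the selected observations remain independent, with $(Y,X)$ uniform on $[-1,1]\times\{-1,1\}^m$. For each of them, $k_S$ has mean zero and $k_Sk_{S'}$ has mean $C\omega^2b^3\varkappa(J)$, where $\varkappa(J)=E\{\Phi(Z_S)\Phi(Z_{S'})\}\ge0$. Therefore
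\[
1+\chi^2(\mathbb P_\omega,\mathbb P_0)=E_{S,S'}E_*(\mathcal L_S\mathcal L_{S'}\mathcal K_S\mathcal K_{S'}/\bar{\mathcal L})\le E_\Pi\exp\{C\omega^2nb^3\varkappa(J)\}.
\]
Suppose that
\begin{equation}
nb^3\varkappa(J)\le64\ \text{ for }J\le8\bar J,\qquad nb^3\varkappa(J)\le2J\ \text{ for }J>8\bar J. \label{eq:need}
\end{equation}
Then (\ref{eq:tail}) shows that, for a sufficiently small constant $\omega>0$,
\[
\chi^2(\mathbb P_\omega,\mathbb P_0)\le(e^{64C\omega^2}-1)+\sum_{j\ge1}e^{-j/8}(e^{2C\omega^2j}-1)\le1/4 .
\]
A $\chi^2$ divergence of at most $1/4$ implies a total variation distance of at most $1/4$. Any estimator then errs by at least half the gap between the two targets, with probability at least $3/8$ under one of the two mixtures.

\vspace{.05in}
\noindent{\it Proof of (i).} We obtain the three terms of $\Psi$ separately.

First, carry out the construction with $s$ replaced by $\lfloor\min(s,\sqrt m)\rfloor$, so that $\bar J\le1$. By (\ref{eq:mgf}) and (\ref{eq:LL}),
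\[
\chi^2(\mathbb P_0,P_*^n)\le\exp(e^{1/10}-1)-1<1/4 .
\]
The gap (\ref{eq:gap1}) is at least $c\min(s,\sqrt m)/n$.

Second, return to the original $s$, and take $\nu=\sqrt{2\log n}$, $\Phi(x)=\cos(\nu x)$ and $b=\epsilon/\nu$. Each of $E\cos\{\nu(Z_S\pm Z_{S'})\}$ is a product of cosines with $2(s-J)$ factors equal to $\cos(\nu/\sqrt s)$. Since $0\le\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$, we get
\[
\varkappa(J)\le\exp\{-\nu^2(1-J/s)\}.
\]
Also $nb^3\le s$. Thus $nb^3\varkappa(J)\le1$ for $J\le s/2$, and $nb^3\varkappa(J)\le2J$ for $J>s/2$. As $8\bar J\le s/2$, (\ref{eq:need}) holds. The function $G(x)\cos x$ is nonnegative and exceeds $1/2$ on $[-1/2,1/2]$. By the Berry--Esseen theorem, $P(|\nu Z_S|\le1/2)\ge c/\nu$. The gap (\ref{eq:gap2}) is therefore at least
\[
c\epsilon^3/\nu^4-C\epsilon^6\ge c(s/n)^{3/2}/\log^2n .
\]

Third, take $b=\{\min(s,m^2/s^2)/n\}^{1/3}$ and $\Phi(x)=\cos x-E(\cos Z_S)$. The minimum inside the bracket in $\Psi$ equals $bs/n$. If $b<\sqrt{s/n}$, it is dominated by the term just treated. We may thus suppose that $\epsilon/b\le c_*$. Since $\Phi$ is even and centered, $a_0=a_1=0$ in (\ref{eq:fourier}), and $\varkappa(J)\le(J/s)^2$. Hence
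\[
nb^3\varkappa(J)\le\min\{J,(J/\bar J)^2\},
\]
and (\ref{eq:need}) holds. Next, $|G(x)-1+x^2|\le Cx^4$ for all $x$. By the central limit theorem and uniform integrability, $E\{Z_S^2\Phi(Z_S)\}\to-e^{-1/2}$. For small $c_*$ and large $n$, it follows that
\[
E\{G(\epsilon Z_S/b)\Phi(Z_S)\}\ge(\epsilon/b)^2/2-C(\epsilon/b)^4\ge(\epsilon/b)^2/4 .
\]
The gap (\ref{eq:gap2}) is at least $cbs/n$. The largest of the three gaps is at least $c\Psi$, which proves (i).

\vspace{.05in}
\noindent{\it Proof of (ii).}
Use the first of the three constructions, in which now $\epsilon^2\ge cn^{-1/2}$. Let $\bar\varphi_S$ and $\bar\varphi_*$ be the functions $\bar\varphi$ for $P_{S,0}$ and $P_*$, and index the target coefficients likewise. Then
\[
\bar\varphi_S-\bar\varphi_*=\cL T\{\rho(Y,h^\T\bar\beta_S)-\rho(Y,0)\}+(1-2T)(\bar\alpha_S-\bar\alpha_*).
\]
Here $\|\bar\beta_S\|\le C\epsilon$, and $|\bar\alpha_S-\bar\alpha_*|\le C\epsilon$ because $\bar\alpha=E(Y|T=1)+2\cL\min Q$. Under $P_{S,0}$ the displayed difference thus has variance $O(\epsilon^2)=o(1)$. Its mean is at most $-cn^{-1/2}$, by (\ref{eq:Q0}).

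Suppose that $\check\mu$ satisfied (\ref{eq:expan}) uniformly. The statistic $\sqrt n\{\check\mu-\tE(\bar\varphi_*)\}$ would then tend to zero in probability under $P_*^n$, and would lie below a negative constant whp under $\mathbb P_0$. This contradicts the total variation bound of $1/4$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:phase}}

If $\sigma<\sigma^*(a)$, apply Theorem \ref{thm:main} with version II for $a\le15/16$, version III for $15/16<a<1$, and version I for $a\ge1$.

If $\sigma>\sigma^*(a)$, put $\sigma'=\min(\sigma,3/4)$, which also exceeds $\sigma^*(a)$. Apply Theorem \ref{thm:lower} with $s=\lfloor n^{\sigma'}/17\rfloor$. For $a<1$, we have $\sigma^*(a)=\min\{2/3,\max(5/8,5/2-2a)\}$. Thus either $\sigma'>2/3$, or both $\sigma'>5/8$ and $\sigma'+2a>5/2$. In either case the bracketed terms give $\sqrt n\Psi\to\infty$. For $a>1$, the first term gives $\sqrt n\Psi\to\infty$. For $a=1$, Theorem \ref{thm:lower}(ii) applies. \hfill$\Box$

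\subsection{Proof of Proposition \ref{pro:need}}

We use the standard method of two priors with matching moments. Let $k=m+1$ be the largest power of 2 not exceeding $n^a$. Let $X$ be uniform on $k$ strata, and let $h$ be the Walsh basis. Then $h$ is orthonormal with entries $\pm1$, and it spans all functions of $X$.

Start from an outcome law with a small density $c_0$ on $[-1,1]$, atoms of mass $c_0$ at $-2$, $0$ and $2$, and the remaining mass at $\pm3$, divided so that $P(Y<0)=\tau$. In stratum $j$, move mass $c_0\theta_j$ from $2$ to $-2$, where $|\theta_j|\le1/2$. The conditional quantile is then $-(\theta_j)_+$. The minimal conditional expected loss is an affine function of $\theta_j$ minus $c_0(\theta_j)_+^2/2$. The margin condition holds with $\kappa_1=c_0/2$ and $\zeta_1=1/2$, since the fitted values then stay in $[-1,1]$.

Choose $\iota>0$ with $a(1-\iota)>1/2$, and an integer $l$ with $\iota(l+1)>2$. Put $\epsilon^2=k^{1-\iota}/n$. Since $x_+^2$ is not a polynomial on $[-1,1]$, the Hahn--Banach theorem gives two probability laws on $[-1,1]$ with the same first $l$ moments and different expectations of $x_+^2$. Draw the $\theta_j/\epsilon$ independently from one law or the other. The two prior means of $\bar\mu$ differ by $c\epsilon^2$. Its prior standard deviation is $O(\epsilon/\sqrt k)=o(\epsilon^2)$.

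Condition on all the data except the signs of the observed outcomes equal to $\pm2$. The law of the conditioning variables does not depend on the $\theta_j$. Whp every stratum has $n_j\le2n/k$ such signs. Their likelihood ratio to the uniform law is $\prod_i(1-\theta_jY_i/2)$. On expanding this product, the difference between its two prior averages has squared $L_2$ norm at most
\[
4\sum_{i>l}\binom{n_j}i\epsilon^{2i}\le Ck^{-\iota(l+1)} .
\]
Summing over strata, the total variation distance between the two mixtures is at most $Ck^{1-\iota(l+1)/2}+o(1)=o(1)$. Hence no estimator has error $o_p(\epsilon^2)$ uniformly, while $\sqrt n\epsilon^2\to\infty$. \hfill$\Box$

\end{document}
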